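\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage{fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathscr{P}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\mean}{\textup{mean}}
\newcommand{\supp}{\textup{supp}}

\begin{document}

\title{Existence of semidiscrete $q$-Bass martingales by Perron's method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $q$-Bass martingale joins two prescribed marginals through a monotone transformation of a random translate of a reference measure $q$. Acciaio and Marini proved that one exists whenever $q$ is absolutely continuous, the marginals form an irreducible pair, and the initial one has finite support. We give a short elementary proof, valid for every atomless $q$, in which the atoms of the Bass measure are obtained as a maximal element of an explicit compact set. We also show that the Bass measure is unique up to translation as soon as the support of $q$ is an interval.
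\end{abstract}

\section{Introduction}

To solve the Skorokhod embedding problem, Bass \cite{Ba83} wrote the target law as a monotone image of a Gaussian variable and considered the Brownian martingale that ends at this image. If the Brownian motion is given a random starting point, one can try to prescribe the initial law of the martingale as well. The processes obtained in this way solve the martingale Benamou--Brenier problem on the line \cite{BaBeHuKa20}, and their existence in arbitrary dimension is treated in \cite{BaBeScTs23,HaJoLoObPa}. Conze and Henry-Labord\`ere \cite{CoHe21} proposed to compute the law of the starting point by a fixed-point iteration, which was analysed in \cite{AcMaPa23}.

Tschiderer \cite{Ts24} replaced the Gaussian increment by one with a general law $q$, and asked when the resulting martingales exist. On the real line, Acciaio and Marini proved existence for irreducible marginals and absolutely continuous $q$, first for a finitely supported initial marginal \cite{AcMa26a} and then in general \cite{AcMa26b}. The second proof proceeds by approximation and takes the semidiscrete theorem as an input. Marini \cite[Theorem~4.3]{Ma26} follows another route, through duality and a Sinkhorn-type algorithm. It covers higher dimensions and state-dependent reference laws, but requires compactly supported marginals and reference laws with a first moment. The introduction of \cite{Ma26} also describes a related construction of Beiglb\"ock, Hasenbichler and Pammer.

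The purpose of this note is to prove the semidiscrete theorem of \cite{AcMa26a} from first principles and in its full generality.

\paragraph{The $q$-Bass martingale.}
We use \cite[Definition~1.1]{AcMa26a}, which is stated there for $q\ll\lambda$ and makes sense for any atomless $q$. Standard symbols are collected at the end of this section.

\begin{definition}[$q$-Bass martingale]\label{def:bass}
Let $\mu,\nu\in\Prob_1(\RR)$ and let $q\in\Prob(\RR)$ be atomless. Given $\alpha\in\Prob(\RR)$, take independent $X_0\sim\alpha$ and $Z\sim q$, and put
\[
T=Q_\nu\circ F_{\alpha\ast q},\qquad M_0=(q\star T)(X_0),\qquad M_1=T(X_0+Z).
\]
Suppose that $(M_0,M_1)$ is a martingale with marginals $\mu$ and $\nu$, and that $q\star T$ is strictly increasing on a set of full $\alpha$-measure. Then the law of $(M_0,M_1)$ is a $q$-Bass martingale from $\mu$ to $\nu$, and $\alpha$ is a Bass measure.
\end{definition}

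\paragraph{Convex order and irreducibility.}
For $\xi\in\Prob_1(\RR)$, the call function and the integrated quantile function are
\[
C_\xi(t)=\int_\RR (x-t)^+\,\xi(dx),\quad t\in\RR,\qquad\qquad U_\xi(s)=\int_0^s Q_\xi(u)\,du,\quad s\in[0,1].
\]

\begin{definition}[Irreducibility]
A pair $(\mu,\nu)$ in $\Prob_1(\RR)$ is irreducible if $\int\varphi\,d\mu\le\int\varphi\,d\nu$ for all convex $\varphi:\RR\to\RR$, and $\{C_\mu<C_\nu\}$ is an interval of full $\mu$-measure.
\end{definition}

From now on the initial marginal has finite support, and we write
\begin{equation}\label{eq:mu}
\mu=\sum_{i=1}^n p_i\delta_{x_i},\qquad x_1<\dots<x_n,\qquad p_1,\dots,p_n>0.
\end{equation}
For $B\subseteq\{1,\dots,n\}$ we set $p_B=\sum_{i\in B}p_i$. Directly from the definition, an irreducible pair satisfies
\begin{equation}\label{eq:irr}
\mean(\mu)=\mean(\nu),\qquad C_\mu\le C_\nu\ \text{ on }\RR,\qquad C_\mu<C_\nu\ \text{ on }[x_1,x_n].
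\end{equation}
We will need the following consequence, a variant of one implication in \cite[Proposition~1.8]{AcMa26a}.

\begin{proposition}\label{prop:irr}
If $(\mu,\nu)$ is irreducible and $\emptyset\ne B\subsetneq\{1,\dots,n\}$, then $\sum_{i\in B}p_ix_i>U_\nu(p_B)$.
\end{proposition}

\begin{proof}
Let $t=Q_\nu(p_B)$. By \eqref{eq:irr} and the identity $(t-x)^+=(x-t)^++t-x$,
\[
\sum_{i\in B}p_i(t-x_i)\ \le\ \sum_{i=1}^n p_i(t-x_i)^+\ \le\ \int_0^1\bigl(t-Q_\nu(u)\bigr)^+du\ =\ p_Bt-U_\nu(p_B),
\]
and the second inequality is strict if $t\in[x_1,x_n]$. The first one is strict if $t<x_1$, because $B$ is non-empty, and if $t>x_n$, because $B$ omits an index.
\end{proof}

\subsection{Main contributions}

Both results below are proved in Section~\ref{sec:main}. For $q\ll\lambda$, the first one is \cite[Theorem~1.9]{AcMa26a}.

\begin{theorem}[Existence]\label{thm:existence}
Let $\mu,\nu\in\Prob_1(\RR)$ form an irreducible pair, with $\mu$ finitely supported, and let $q\in\Prob(\RR)$ be atomless. Then there is a $q$-Bass martingale from $\mu$ to $\nu$.
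\end{theorem}

The proof in \cite{AcMa26a} first treats regular $\nu$ and $q$. It computes the Hessian of a potential, bounds ratios of its minors, and uses these bounds in nested inductions that adjust the vertices of a polygonal chain. The regularity is then removed by approximating $\nu$ and $q$. The present proof works with the given measures throughout, and involves no derivative, iteration, duality or fixed-point theorem. Its tools are the probability integral transform, uniform integrability, and compactness in $\RR^n$.

\begin{theorem}[Uniqueness]\label{thm:uniqueness}
In the setting of Theorem~\ref{thm:existence}, suppose that $\supp(q)$ is an interval. Then any two Bass measures are translates of each other.
\end{theorem}

This contains \cite[Theorem~1.12]{AcMa26a}, where in addition $\nu$ and $q$ have positive densities on intervals and satisfy moment and integrability conditions. The remaining hypothesis on $q$ cannot be weakened; see Remark~\ref{rmk:sharp}.

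\paragraph{Why Perron's method?}
The atoms $y_1,\dots,y_n$ of a Bass measure solve a system $m_i(y)=x_i$, $i=1,\dots,n$, in which raising one unknown can only lower the left-hand sides of the other equations. Solving such a system by taking an extremal subsolution is a classical idea. In semidiscrete Monge--Amp\`ere and transport problems it goes back to \cite{OlPr88,CaKoOl99}, and the closest model for our argument is \cite[Corollary~39]{MeTh20}. The comparison used for uniqueness is likewise familiar from the theory of gross substitutes; see e.g.\ \cite{BeGaHa13}.

On the martingale side, the monotonicity and shift invariance of the fixed-point operator are used in \cite{AcMaPa23}. The system itself is taken from \cite{AcMa26a}, as is the observation that irreducibility keeps the atoms from drifting apart. Limits with infinite values are used to the same end in \cite[proof of Theorem~3.4]{AcMa26b}. What we add is the class of subsolutions \eqref{eq:S}, for which these simple properties already give a solution. No result of the cited papers is assumed.

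\paragraph{Notations.}
The set of probability measures on $\RR$ is $\Prob(\RR)$, and $\Prob_1(\RR)$ consists of those with a finite first moment. Lebesgue measure is $\lambda$, the law of a random variable $X$ is $\Lcal(X)$, and $e_1,\dots,e_n$ is the standard basis of $\RR^n$. The symbol $\ast$ stands for convolution, while $(q\star T)(x)=\int T(x+z)\,q(dz)$. For $\xi\in\Prob(\RR)$, the distribution function is $F_\xi$ and the quantile function is $Q_\xi(u)=\inf\{t:F_\xi(t)\ge u\}$, $u\in(0,1)$. Thus $Q_\xi(u)\le t$ if and only if $u\le F_\xi(t)$. The values $Q_\xi(0)$ and $Q_\xi(1)$ are the infimum and the supremum of the support $\supp(\xi)$, and may be infinite.

\section{The $n$-atomic system}\label{sec:system}

In this section we express the problem as $n$ equations in $n$ unknowns and collect their properties. The assumptions of Theorem~\ref{thm:existence} are in force, $\mu$ is given by \eqref{eq:mu}, and $Z\sim q$. We allow the unknowns to take the value $+\infty$, with the convention $F_q(-\infty)=0$.

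\begin{definition}[Conditional means]
For $y\in(-\infty,\infty]^n$ and $z\in\RR$, let
\[
G_y(z)=\sum_{j=1}^n p_jF_q(z-y_j),\qquad T_y(z)=Q_\nu(G_y(z)).
\]
For each $i$ with $y_i<\infty$, let $m_i(y)=\EE[T_y(y_i+Z)]$.
\end{definition}

\begin{lemma}\label{lem:m}
The expectations $m_i(y)$ exist, are finite, and have the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{it:sum} If $B=\{i:y_i<\infty\}$, then $\sum_{i\in B}p_im_i(y)=U_\nu(p_B)$. In particular,
\begin{equation}\label{eq:balance}
\sum_{i=1}^n p_i\bigl(m_i(y)-x_i\bigr)=0\qquad\text{for all }y\in\RR^n.
\end{equation}
\item\label{it:cont} The function $m_i$ is continuous on $\{y\in(-\infty,\infty]^n:y_i<\infty\}$.
\item\label{it:mono} The function $m_i$ is non-increasing in $y_j$ for $j\ne i$. Moreover, $m_i(y)>m_j(y)$ implies $y_i>y_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $\sum_{i\in B}p_i\Lcal(y_i+Z)$ is atomless, has mass $p_B$, and has distribution function $G_y$. By the probability integral transform,
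\begin{equation}\label{eq:pit}
\sum_{i\in B}p_i\,\Lcal\bigl(G_y(y_i+Z)\bigr)=\lambda|_{(0,p_B)}.
\end{equation}
Hence $\Lcal(T_y(y_i+Z))\le\nu/p_i$. As $\nu\in\Prob_1(\RR)$, the variables $T_y(y_i+Z)$, indexed by $y$, are uniformly integrable. Integrating $Q_\nu$ against \eqref{eq:pit} gives \ref{it:sum}, since $U_\nu(1)=\mean(\nu)=\mean(\mu)$.

Let $y^k\to y$ in the set appearing in \ref{it:cont}. Then $G_{y^k}(y^k_i+Z)\to G_y(y_i+Z)$, because $F_q$ is continuous on $[-\infty,\infty)$. By \eqref{eq:pit}, the limit almost surely avoids $0$, $1$ and the countably many jumps of $Q_\nu$. So $T_{y^k}(y^k_i+Z)\to T_y(y_i+Z)$ almost surely, and uniform integrability gives \ref{it:cont}.

Finally, \ref{it:mono} holds because $T_y(z)$ is non-increasing in each $y_j$ and non-decreasing in $z$.
\end{proof}

The next statement unwinds Definition~\ref{def:bass}; compare \cite[Remark~2.2]{AcMa26a}.

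\begin{proposition}[Equations for the atoms]\label{prop:system}
The Bass measures are exactly the measures $\sum_i p_i\delta_{y_i}$ for which $y\in\RR^n$ solves
\begin{equation}\label{eq:system}
m_i(y)=x_i,\qquad i=1,\dots,n.
\end{equation}
Every solution satisfies $y_1<\dots<y_n$.
\end{proposition}

\begin{proof}
If $\alpha=\sum_ip_i\delta_{y_i}$, then $T=T_y$ and $(q\star T)(y_i)=m_i(y)$. Also $M_1\sim\nu$ by \eqref{eq:pit}, and $\EE[M_1\mid X_0]=M_0$ by independence. If $y$ solves \eqref{eq:system}, then $M_0\sim\mu$, and $y_1<\dots<y_n$ by Lemma~\ref{lem:m}\ref{it:mono}. Thus $q\star T$ is strictly increasing on $\supp(\alpha)$, and $\alpha$ is a Bass measure.

Conversely, let $\alpha$ be a Bass measure. The map $q\star T$ sends $\alpha$ to $\mu$ and is injective on a set of full $\alpha$-measure. In that set each $x_i$ has exactly one preimage $y_i$, of mass $p_i$. Hence $\alpha=\sum_ip_i\delta_{y_i}$ and $m_i(y)=(q\star T)(y_i)=x_i$.
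\end{proof}

\section{Existence and uniqueness of the Bass measure}\label{sec:main}

\subsection{Proof of Theorem~\ref{thm:existence}}

\paragraph{Idea of the proof.}
Place all the atoms at the origin and pin the first one there. Push the others to the right as far as possible, subject to one rule: an atom that has left the origin must not overshoot its target $x_i$. Irreducibility prevents an escape to infinity, and when no atom can move any further, all targets are met.

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Consider the set of subsolutions
\begin{equation}\label{eq:S}
\Scal=\bigl\{y\in[0,\infty)^n:\ y_1=0,\ \text{ and }\ m_i(y)\le x_i\text{ whenever }y_i>0\bigr\}.
\end{equation}
It contains $0$, and it is closed because the $m_i$ are continuous.

\medskip
\noindent\emph{Step 1: $\Scal$ is bounded.}
Otherwise some sequence $(y^k)$ in $\Scal$ converges in $[0,\infty]^n$ to a point $y$ with an infinite coordinate. Then $B=\{i:y_i<\infty\}$ is a proper subset of $\{1,\dots,n\}$ containing $1$. For large $k$ and all $i\notin B$ we have $y^k_i>0$, and so $m_i(y^k)\le x_i$. By \eqref{eq:balance} and Lemma~\ref{lem:m}\ref{it:sum}--\ref{it:cont},
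\[
\sum_{i\in B}p_ix_i\ \le\ \sum_{i\in B}p_im_i(y^k)\ \longrightarrow\ \sum_{i\in B}p_im_i(y)=U_\nu(p_B).
\]
This contradicts Proposition~\ref{prop:irr}.

\medskip
\noindent\emph{Step 2: a maximal subsolution is a solution.}
Let $y$ maximize $y_1+\dots+y_n$ over the compact set $\Scal$. Suppose that $m_i(y)<x_i$ for some $i\ge2$. Then $y+\varepsilon e_i\in\Scal$ for small $\varepsilon>0$: the inequality $m_i<x_i$ persists by continuity, and the other $m_j$ do not increase. This contradicts maximality. Therefore $m_i(y)\ge x_i$ for all $i\ge2$, and \eqref{eq:balance} gives $m_1(y)\le x_1$. For $i\ge2$ we now have
\[
m_i(y)\ \ge\ x_i\ >\ x_1\ \ge\ m_1(y).
\]
Hence $y_i>y_1=0$ by Lemma~\ref{lem:m}\ref{it:mono}, and the definition of $\Scal$ forces $m_i(y)=x_i$. By \eqref{eq:balance}, also $m_1(y)=x_1$. Proposition~\ref{prop:system} shows that $\sum_ip_i\delta_{y_i}$ is a Bass measure.
\end{proof}

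\subsection{Proof of Theorem~\ref{thm:uniqueness}}

Here we slide one solution until it touches the other, and compare the two at a point of contact.

\begin{proof}[Proof of Theorem~\ref{thm:uniqueness}]
Let $y,y'\in\RR^n$ solve \eqref{eq:system}. Adding the same constant to all coordinates leaves each $m_i$ unchanged, so we may assume that $\min_\ell(y'_\ell-y_\ell)=0$. Then $T_{y'}\le T_y$. By Proposition~\ref{prop:system}, it suffices to show that $y=y'$. If this fails, there are adjacent indices $\{i,j\}=\{k,k+1\}$ with $y'_i=y_i$ and $y'_j>y_j$.

Let $(a,b)$ be the interior of $\supp(q)$, possibly unbounded. Then $Z\in(a,b)$ almost surely, and $F_q$ is strictly increasing on $(a,b)$. Set
\[
J=(y_{k+1}+a,\ y_k+b)=\{z\in\RR:\ z-y_i\in(a,b)\text{ and }z-y_j\in(a,b)\}.
\]
Looking at the $i$-th and $j$-th terms of $G_y$ and $G_{y'}$, we see that
\begin{equation}\label{eq:strict}
0<G_{y'}<G_y<1\qquad\text{on }J.
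\end{equation}

\noindent\emph{Step 1: $T_y$ takes at least two values on $J$.}
Otherwise, let $t$ be its only value on $J$, or let $t=T_y(y_k+b)$ if $J$ is empty. In both cases $T_y\le t$ on $(-\infty,y_k+b)$ and $T_y\ge t$ on $(y_{k+1}+a,\infty)$. So, almost surely, $T_y(y_\ell+Z)\le t$ for $\ell\le k$ and $T_y(y_\ell+Z)\ge t$ for $\ell>k$. Taking expectations gives $x_k\le t\le x_{k+1}$ and
\[
C_\nu(t)=\sum_{\ell=1}^n p_\ell\,\EE\bigl[(T_y(y_\ell+Z)-t)^+\bigr]=\sum_{\ell>k}p_\ell(x_\ell-t)=C_\mu(t),
\]
contrary to \eqref{eq:irr}.

\medskip
\noindent\emph{Step 2: strict comparison.}
Choose $z_1<z_2$ in $J$ with $t:=T_y(z_1)<T_y(z_2)$, so that $G_y(z_1)\le F_\nu(t)<G_y(z_2)$. Let $z_0\in[z_1,z_2)$ be the last point at which the continuous function $G_y$ equals $F_\nu(t)$. By \eqref{eq:strict}, $G_{y'}(z_0)<F_\nu(t)$. Hence, on some interval $(z_0,z_0+\varepsilon)\subseteq J$,
\[
G_{y'}<F_\nu(t)<G_y,\qquad\text{and therefore}\qquad T_{y'}\le t<T_y.
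\]
The variable $y_i+Z=y'_i+Z$ falls in this interval with positive probability. Since $T_{y'}\le T_y$ everywhere, we get $x_i=m_i(y')<m_i(y)=x_i$, a contradiction.
\end{proof}

\begin{remark}[On the support of $q$]\label{rmk:sharp}
If $q$ is atomless and $\supp(q)$ is not an interval, uniqueness fails for some irreducible pair. Indeed, $F_q$ then equals a constant $c\in(0,1)$ on a non-degenerate interval $K$. Choose $r$ with $F_q(r)=c/2$, and let
\[
\mu=\tfrac12\delta_{1-c}+\tfrac12\delta_{1-c/2},\qquad \nu=\tfrac{3c}{4}\,\delta_0+\bigl(1-\tfrac{3c}{4}\bigr)\delta_1.
\]
This pair is irreducible, with $\{C_\mu<C_\nu\}=(0,1)$. For $s\in K$ and $y=(-s,-r)$ we have $G_y(0)=3c/4$. By \eqref{eq:pit}, it follows that $T_y(y_i+Z)=\mathbf 1_{\{y_i+Z>0\}}$ almost surely for $i=1,2$. Thus $m_1(y)=1-c$ and $m_2(y)=1-c/2$. Every $s\in K$ therefore yields a Bass measure, and the distance $s-r$ between its atoms depends on $s$.
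\end{remark}

\begin{thebibliography}{99}

\bibitem{AcMa26a}
B.~Acciaio and A.~Marini.
Existence of $q$-Bass martingales in the semidiscrete setting.
arXiv:2607.15872, 2026.

\bibitem{AcMa26b}
B.~Acciaio and A.~Marini.
Fixed points for the $q$-Bass martingale: existence, stability, and convergence.
arXiv:2609.07351, 2026.

\bibitem{AcMaPa23}
B.~Acciaio, A.~Marini, and G.~Pammer.
Calibration of the Bass local volatility model.
arXiv:2311.14567, 2023.

\bibitem{BaBeHuKa20}
J.~Backhoff-Veraguas, M.~Beiglb\"ock, M.~Huesmann, and S.~K\"allblad.
Martingale Benamou--Brenier: a probabilistic perspective.
\emph{Ann. Probab.} 48 (2020), 2258--2289.

\bibitem{BaBeScTs23}
J.~Backhoff-Veraguas, M.~Beiglb\"ock, W.~Schachermayer, and B.~Tschiderer.
Existence of Bass martingales and the martingale Benamou--Brenier problem in $\RR^d$.
arXiv:2306.11019, 2023.

\bibitem{Ba83}
R.~F.~Bass.
Skorokhod imbedding via stochastic integrals.
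In \emph{S\'eminaire de Probabilit\'es XVII}, Lecture Notes in Math. 986, Springer, 1983, 221--224.

\bibitem{BeGaHa13}
S.~Berry, A.~Gandhi, and P.~Haile.
Connected substitutes and invertibility of demand.
\emph{Econometrica} 81 (2013), 2087--2111.

\bibitem{CaKoOl99}
L.~A.~Caffarelli, S.~A.~Kochengin, and V.~I.~Oliker.
On the numerical solution of the problem of reflector design with given far-field scattering data.
\emph{Contemp. Math.} 226 (1999), 13--32.

\bibitem{CoHe21}
A.~Conze and P.~Henry-Labord\`ere.
Bass construction with multi-marginals: lightspeed computation in a new local volatility model.
SSRN preprint, 2021.

\bibitem{HaJoLoObPa}
M.~Hasenbichler, B.~Joseph, G.~Loeper, J.~Ob{\l}\'oj, and G.~Pammer.
The martingale Sinkhorn algorithm.
Preprint.

\bibitem{Ma26}
A.~Marini.
$q_x$-Bass martingales: optimality, existence and convergence.
arXiv:2610.20920, 2026.

\bibitem{MeTh20}
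Q.~M\'erigot and B.~Thibert.
Optimal transport: discretization and algorithms.
arXiv:2003.00855, 2020.

\bibitem{OlPr88}
V.~I.~Oliker and L.~D.~Prussner.
On the numerical solution of the equation $z_{xx}z_{yy}-z_{xy}^2=f$ and its discretizations, I.
\emph{Numer. Math.} 54 (1988), 271--293.

\bibitem{Ts24}
B.~Tschiderer.
$q$-Bass martingales.
arXiv:2402.05669, 2024.

\end{thebibliography}

\end{document}
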